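# A compact relaxation implying all vulnerability inequalities of the single-vehicle preemptive pickup and delivery problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kerivin, Lacroix and Mahjoub formulated the unitary preemptive pickup and delivery problem with a big-M weakening of their vulnerability inequalities. They conjectured that the vulnerability inequalities themselves are NP-complete to separate. We prove this conjecture, and show that optimizing over these inequalities is NP-hard. We then give a formulation in the same variables whose linear relaxation implies all of them, is strictly stronger, and can be solved in strongly polynomial time. On complete digraphs with metric costs and pairwise distinct depot, origins and destinations, its integrality gap is bounded by a constant, and by 5/2 for symmetric costs. The new inequalities extend to arbitrary volumes. On the same instances, they reduce the gap of the known general formulation from infinity to at most a constant plus the ratio of the capacity to the smallest volume.

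**Keywords** pickup and delivery · reloads · separation problems · extended formulations · integrality gap

## 1 Introduction

In the *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)*, one vehicle moves a set of demands through a network. It may put a demand down at any vertex and return for it later.

An instance consists of a simple strongly connected digraph $D=(V,A)$, a depot $v_0\in V$, costs $c\in\mathbb Q_+^A$, a capacity $Q$ and a non-empty set $P$ of demands. Demand $p$ has an origin $o^p$, a destination $d^p\ne o^p$ and a volume $q^p\in(0,Q]$. Its *weight* is the rational number $w_p=q^p/Q$. A *feasible solution* consists of

- a closed walk $C$ starting at $v_0$, with no repeated arc, and
- for each $p\in P$, an $o^pd^p$-path $K_p$ with no repeated vertex, whose arcs occur in $C$ in the same order as in $K_p$,

such that the demands using any one arc have total weight at most 1. The cost of $C$ is to be minimized. In the *unitary* SPPDP the vehicle holds one demand at a time, and we set $w_p=1$ for all $p$.

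Kerivin et al. (2012) showed that the unitary SPPDP can be formulated with only the incidence vectors of $C$ and of the paths $K_p$. The order of the arcs is accounted for by *vulnerability inequalities*. The authors conjectured that separating these is NP-complete. They therefore based their formulation $P_U$ on weaker inequalities involving a large constant $M$, and their Theorem 5 asserts that its relaxation is solvable in polynomial time. For arbitrary volumes, they gave a formulation $P_G$ with additional ordering variables.

We show that tractability is obtained by enlarging the class of vulnerability inequalities instead. Our main result, Theorem 2, is a formulation $P_U^*$ in the same variables as $P_U$. Its relaxation implies every vulnerability inequality, and is the projection of a system with $O(|P||V||A|)$ variables and constraints. The gain can be arbitrarily large: on one instance it gives the positive integer optimum, while all vulnerability inequalities together give the bound 0.

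Section 2 reviews related work. Section 3 settles the conjecture, and shows that fixing $M$ in advance, at any value, does not remove the hardness. Section 4 presents $P_U^*$ and bounds its integrality gap on metric instances. Section 5 treats arbitrary volumes, and Section 6 concludes.

We use the following notation. For $W\subseteq V$, let $\overline W=V\setminus W$. The sets $\delta^{\rm out}(W)$, $\delta^{\rm in}(W)$ and $A[W]$ contain the arcs leaving $W$, entering $W$ and lying inside $W$. We write $y(F)=\sum_{a\in F}y_a$ and $P(W)=\{p\in P:o^p\in W\}$. A *terminal* is an origin or a destination. An instance is *metric* if $D$ is complete, $c$ satisfies the triangle inequalities, and the depot and the $2|P|$ terminals are pairwise distinct. The *relaxation* of a binary program replaces $\{0,1\}$ by $[0,1]$. Its *integrality gap* on a class of instances is the supremum of the ratio of the optimum to the value of the relaxation.

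## 2 Literature overview

The unitary SPPDP is closely related to the preemptive stacker crane problem. That problem is polynomial on lines and circles (Atallah and Kosaraju 1988) and on trees (Frederickson and Guan 1992). Models and polyhedra for the SPPDP are the subject of the thesis of Lacroix (2009). Kerivin et al. (2011) give a tree-based integer program for the preemptive asymmetric stacker crane problem, and Bordenave et al. (2012) solve the preemptive swapping problem by branch-and-cut. We know of no earlier answer to the conjecture, and of no earlier polynomial-time relaxation implying all vulnerability inequalities.

Embedding a hard class of inequalities in a tractable one is a familiar idea. The classical example is that of the clique inequalities for stable sets (Grötschel et al. 1988). The passage from a minimum-cut separation algorithm to a compact flow formulation is also standard (Martin 1991). What is new here is the larger class and the network whose cuts describe it.

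For symmetric metric costs, Anily and Hassin (1992) obtain a 5/2-approximation for the swapping problem, which contains the preemptive stacker crane problem. They patch together the circuits of an assignment, an idea that goes back to Frederickson et al. (1978). Our upper bounds on integrality gaps use this method. They measure the strength of the relaxations, and do not improve that approximation ratio.

## 3 Complexity of the vulnerability inequalities

### 3.1 The known formulation

Let $y_a$ indicate that $a\in C$, and let $x_a^p$ indicate that $a\in K_p$. Throughout,
$$z_a=y_a-\sum_{p\in P}w_px_a^p$$
denotes the unused capacity on arc $a$. Let $b_v^p$ be $1$ if $v=o^p$, $-1$ if $v=d^p$, and $0$ otherwise. Every feasible solution satisfies

$$y(\delta^{\rm out}(W))\ge y_a\qquad (v_0\in W\subseteq V,\ a\in A[\overline W]),\tag{1}$$

$$y(\delta^{\rm out}(v))=y(\delta^{\rm in}(v))\qquad(v\in V),\tag{2}$$

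$$x^p(\delta^{\rm out}(v))-x^p(\delta^{\rm in}(v))=b_v^p\qquad(p\in P,\ v\in V),\tag{3}$$

$$x^p(\delta^{\rm out}(W))\ge x^p(\delta^{\rm out}(v))\qquad(p\in P,\ o^p,d^p\in W\subseteq V,\ v\in\overline W),\tag{4}$$

$$x^p(\delta^{\rm out}(v))\le1,\quad x^p(\delta^{\rm out}(d^p))=0\qquad(p\in P,\ v\in V),\tag{5}$$

$$z_a\ge0\qquad(a\in A).\tag{6}$$

These are the constraints of Kerivin et al. (2012), except that we add the equation in (5) to exclude a circuit through $d^p$. Our negative results on their relaxations hold with or without it.

Call $W\subseteq V$ *admissible* if $v_0\in W$, no demand has exactly one end in $W$, and some demand has both ends in $\overline W$. In the unitary case, the *vulnerability inequality* of an admissible set $W$ can be written as
$$z(\delta^{\rm out}(W))+\sum_{p\in P(W)}x^p(\delta^{\rm out}(W))\ge1.\tag{7}$$
Its *relaxed* version, for $M\ge0$, is
$$z(\delta^{\rm out}(W))+(1+M)\sum_{p\in P(W)}x^p(\delta^{\rm out}(W))\ge1.\tag{8}$$
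Let $P_U(M)$ be the problem of minimizing $c^Ty$ over the binary vectors satisfying (1)–(6) and (8). The strongest of these formulations is $P_U(0)$, which contains all the inequalities (7).

### 3.2 Separation and optimization

The case $M=0$ of part (i) below is the conjecture of Kerivin et al. (2012). Both parts are proved in the appendix.

**Theorem 1** *Let $M\ge0$ be a rational constant or, more generally, a rational number computed from the instance in polynomial time. The following hold for unitary instances whose depot and terminals are pairwise distinct.*

*(i) It is NP-complete to decide whether a given rational vector $(x,y)$ with entries in $[0,1]$, satisfying (1)–(6), violates an inequality (8). This remains true when $D$ is complete.*

*(ii) It is NP-hard to compute the value of the relaxation of $P_U(M)$, even when all costs lie in $\{0,1,2\}$.*

This qualifies Theorem 5 of Kerivin et al. (2012). Their separation algorithm needs $M\ge1/x_a^p$ for every positive coordinate of the point being separated, so $M$ varies with that point. If $M$ is fixed beforehand, so that the relaxation is a single linear program, it cannot be solved in polynomial time unless P = NP. The correctness of their branch-and-cut algorithm is not affected.

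## 4 The unitary SPPDP

### 4.1 Formulation for the unitary SPPDP

Inequality (7) counts a demand each time it leaves $W$. A small fraction of a demand can therefore satisfy it by leaving $W$ many times. We prevent this by measuring each demand across a cut of its own.

Let $W\subseteq V$ contain $v_0$ and miss at least one terminal. For each $p\in P(W)$, choose a set $W_p$ with $o^p\in W_p\subseteq W$. The associated *exit inequality* is
$$z(\delta^{\rm out}(W))+\sum_{p\in P(W)}w_p\,x^p(\delta^{\rm out}(W_p))\ge1.\tag{9}$$
We keep the weights $w_p$ for use in Section 5. In the unitary case, (7) is the special case where $W$ is admissible and $W_p=W$ for all $p$.

**Proposition 1** *For arbitrary weights, every feasible solution satisfies (9).*

*Proof* The walk $C$ starts in $W$ and visits every terminal. Let $a$ be its first arc in $\delta^{\rm out}(W)$.

Suppose that $a\in K_p$. The first arc of $K_p$ occurs in $C$ no later than $a$, so $o^p\in W$. The path $K_p$ starts in $W_p$ and contains the head of $a$, which is outside $W_p$. Hence $x^p(\delta^{\rm out}(W_p))\ge1$.

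All terms of (9) are non-negative, so its left-hand side is at least $z_a+\sum_p w_px_a^p=y_a=1$. □

The next statement is due to Kerivin et al. (2012). We give a short direct proof for completeness.

**Proposition 2** *In the unitary case, every binary vector satisfying (1)–(7) comes from a feasible solution.*

*Proof* By (3) and (5), the support of $x^p$ consists of an $o^pd^p$-path $K_p$ and of circuits vertex-disjoint from it. Constraint (4), applied to the vertex set of $K_p$, excludes the circuits. By (6), the paths $K_p$ and the set $Z=\{a:z_a=1\}$ partition the support of $y$.

Form a multidigraph from $Z$ and one arc $(o^p,d^p)$ for each demand. By (2) and (3) it is balanced. So each of its components has an Euler tour starting at any prescribed vertex of the component. Replacing each demand arc by $K_p$ turns this tour into a closed walk of $D$.

Start with the empty walk at $v_0$. While the current walk visits a vertex of an unused component, insert the closed walk of that component at this vertex. An insertion repeats no arc and preserves the order of the arcs already present.

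Let $W$ be the vertex set of the final walk. Each used component lies in $W$, together with the paths of its demands. Each unused component is disjoint from $W$. Thus no demand has exactly one end in $W$, and the left-hand side of (7) is zero. So $W$ is not admissible, which means that every demand belongs to a used component. Then $y(\delta^{\rm out}(W))=0$, and (1) shows that $y$ vanishes on $A[\overline W]$. The walk therefore has incidence vector $y$ and serves all demands. □

The difficulty with (7) is that a single set $W$ decides both which demands are counted and where they are counted. Once the sets $W_p$ are free, the inequalities become the cuts of one network.

Given $(x,y)$ with $x\ge0$ and $z\ge0$, define a network $N(x,y)$ on the vertex set $V\cup(V\times P)$. Its arcs are

- each $a\in A$, with capacity $z_a$;
- for each $p\in P$ and $a=(u,v)\in A$, an arc from $(u,p)$ to $(v,p)$ with capacity $w_px_a^p$;
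- for each $p\in P$, an arc from $o^p$ to $(o^p,p)$ with infinite capacity;
- for each $p\in P$ and $v\in V$, an arc from $(v,p)$ to $v$ with infinite capacity.

The layer of a demand can thus be entered only at its origin, but can be left anywhere.

**Proposition 3** *For arbitrary weights, let $x\ge0$ and $z\ge0$, and let $t\ne v_0$ be a terminal. The minimum left-hand side of an exit inequality with $t\notin W$ equals the minimum capacity of a $v_0t$-cut in $N(x,y)$. Hence a most violated exit inequality, if there is one, can be found with at most $2|P|$ minimum-cut computations.*

*Proof* Let $U$ be a vertex set of the network with $v_0\in U$ and $t\notin U$. Put $W=U\cap V$ and $W_p=\{v:(v,p)\in U\}$ for all $p\in P$. No infinite arc leaves $U$ if and only if $W_p\subseteq W$ for all $p\in P$ and $o^p\in W_p$ for all $p\in P(W)$. In that case the capacity of the cut is
$$z(\delta^{\rm out}(W))+\sum_{p\in P}w_p\,x^p(\delta^{\rm out}(W_p)).$$
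For $p\notin P(W)$, replacing $W_p$ by the empty set preserves these conditions and does not increase the capacity. The resulting cuts correspond exactly to the exit inequalities with $t\notin W$, and their capacities are the left-hand sides of (9). □

Let $P_U^*$ be the problem of minimizing $c^Ty$ over the binary vectors satisfying (1)–(6) and (9).

**Theorem 2** *For every instance of the unitary SPPDP, the following hold.*

*(i) The feasible vectors of $P_U^*$ are exactly the incidence vectors of the feasible solutions.*

*(ii) Every point of its relaxation satisfies (7), and satisfies (8) for all $M\ge0$.*

*(iii) Its relaxation is the projection of a linear system with $O(|P||V||A|)$ variables and constraints and with coefficients in $\{0,\pm1\}$. It can be solved in strongly polynomial time.*

*Proof* Inequality (7) is a special case of (9), and it implies (8) because $x\ge0$. This proves (ii). Part (i) then follows from Propositions 1 and 2.

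For (iii), keep (2), (3), (5), (6) and the bounds on the variables. We replace the other three families by flows, using the max-flow min-cut theorem. Note that $|V|\le|A|$.

By Proposition 3, (9) holds if and only if $N(x,y)$ carries a unit flow from $v_0$ to each terminal $t\ne v_0$, separately. This gives at most $|V|$ flow systems, each of size $O(|P||A|)$.

Constraints (4) hold if and only if, for each $p$ and each $v\notin\{o^p,d^p\}$, the capacities $x^p$ admit a flow of value $x^p(\delta^{\rm out}(v))$ from $\{o^p,d^p\}$ to $v$. This gives at most $|P||V|$ systems of size $O(|A|)$.

By (2), the inequality in (1) holds automatically for $a\in\delta^{\rm in}(W)$. So (1) may be imposed for all arcs with tail in $\overline W$. It then says that, for each $v\ne v_0$, the capacities $y$ admit a $v_0v$-flow whose value is at least $y_a$ for all $a\in\delta^{\rm out}(v)$. This gives at most $|V|$ systems of size $O(|A|)$.

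All these constraints are linear in $x$, $y$ and the flow variables, with coefficients in $\{0,\pm1\}$. Linear programs with such a matrix are solvable in strongly polynomial time (Tardos 1986). □

### 4.2 Strength of the relaxation

We first compare $P_U^*$ with $P_U(0)$.

**Proposition 4** *(i) There is a unitary instance on which the relaxation of $P_U(0)$ has value 0, while the relaxation of $P_U^*$ and the integer optimum have value 1.*

*(ii) There is a unitary metric instance with symmetric costs on which the relaxation of $P_U^*$ has a strictly larger value than that of $P_U(0)$.*

*Proof* Part (i) is proved in the appendix.

For (ii), take a cycle of unit edges through eight points $s,a_1,m_1,b_1,t,b_2,m_2,a_2$, in this order. Join a ninth point $r$ to $s,m_1,t,m_2$ by edges of length 3. Create one demand for each step of the three closed sequences
$$(r,s,t,r,m_1,r,m_2,r),\qquad(a_1,b_1,a_1),\qquad(a_2,b_2,a_2).$$
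Every terminal is a separate vertex placed at its point, and the depot is a further vertex placed at $r$. Costs are shortest-path distances between points. Let $p^*$ be the demand from $s$ to $t$, and let $L=\sum_pc_{(o^p,d^p)}$.

Set $z=1$ on the zero-cost arc from the destination of each demand to the origin of the next one in its sequence. The first sequence is closed through the depot. Set $z=0$ elsewhere. Route each $p\ne p^*$ on its direct arc. For $i=1,2$, route half of $p^*$ through one vertex at each of $a_i,m_i,b_i$. This point has cost $L$ and satisfies (2)–(6).

The three sequences partition $V$ into three groups. Let $v_0\in W\ne V$. If $W$ splits a group, then either an arc with $z=1$ leaves $W$, or some demand goes from $W$ to $\overline W$. In the latter case $y(\delta^{\rm out}(W))\ge1$ and $W$ is not admissible. If $W$ splits no group, then one half of $p^*$ leaves $W$ twice, so $x^{p^*}(\delta^{\rm out}(W))\ge1$. Thus (1) and (7) hold, and the relaxation of $P_U(0)$ has value at most $L$.

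Now suppose that a point of the relaxation of $P_U^*$ has cost at most $L$. Decompose each $x^p$ into paths and circuits. Since $c^Ty=c^Tz+\sum_pc^Tx^p$, all these paths are shortest paths, and the circuits and $z$ use only zero-cost arcs.

Let $X_i$ be the set of vertices at $a_i,m_i,b_i$, and let $\lambda_i$ be the total weight of the paths of $p^*$ that meet $X_i$. A shortest path from $s$ to $t$ meets at most one $X_i$ and enters it only once. In particular $\lambda_1+\lambda_2\le1$.

Apply (9) with $\overline W$ the set of vertices at $a_i$ and $b_i$, with $W_{p^*}=V\setminus X_i$, and with $W_p=W$ otherwise. No shortest path of another demand in $P(W)$ meets $\overline W$. The inequality therefore reads $\lambda_i\ge1$. This holds for $i=1,2$, a contradiction. □

We next bound the integrality gap. Let $\rho$ be a number with the following property. In a complete digraph with costs satisfying the triangle inequalities, if $y\ge0$ is a circulation with $y(\delta^{\rm out}(W))\ge1$ for every non-empty proper vertex set $W$, then some Hamiltonian circuit costs at most $\rho\,c^Ty$.

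For symmetric costs one may take $\rho=3/2$ (Wolsey 1980; Goemans and Bertsimas 1993). For arbitrary costs, the first constant is due to Svensson et al. (2020), and one may take $\rho=22$ (Traub and Vygen 2022). A recent preprint of Hajiaghayi and Yun (2026) lowers this to $12.27$.

**Proposition 5** *Consider a metric instance with arbitrary weights, and let $\kappa=1/\min_pw_p$. If a rational vector $(x,y)\ge0$ satisfies (2), (3), (6) and (9), then some feasible solution costs at most $(\kappa+\rho)\,c^Ty$.*

*Proof* Let $T=\{v_0\}\cup\{o^p:p\in P\}$. Taking $W_p=W$ in (9), and using (2) when $v_0\notin W$, gives
$$y(\delta^{\rm out}(W))\ge1\quad\text{whenever }\emptyset\ne W\cap T\ne T.\tag{10}$$

We use the splitting-off theorem of Jackson (1988) and Frank (1989). In a balanced multidigraph, the arcs at a vertex $v$ can be grouped into pairs $(u,v),(v,u')$, and each pair replaced by $(u,u')$, without changing the arc-connectivity between any two other vertices. Apply this to an integer multiple of $y$, at every vertex outside $T$, discarding loops. The cost does not increase and (10) is preserved. Hence there is a circuit $\Gamma$ with vertex set $T$ and cost at most $\rho\,c^Ty$.

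Let $g=\kappa y-\sum_px^p$. By (6), $g\ge0$. By (2) and (3), $g$ is a flow with unit supply at each destination and unit demand at each origin. Its path decomposition gives a fractional perfect matching of destinations to origins, of cost at most $c^Tg$. So there is a permutation $\pi$ of $P$ with $\sum_pc_{(d^p,o^{\pi(p)})}\le c^Tg$. Also $c_{(o^p,d^p)}\le c^Tx^p$. The arcs $(o^p,d^p)$ and $(d^p,o^{\pi(p)})$ therefore form circuits of total cost at most $\kappa\,c^Ty$.

Together with $\Gamma$, these circuits form a connected balanced multidigraph. Follow an Euler tour from $v_0$, and let $p_1,\dots,p_k$ be the order in which the arcs $(o^p,d^p)$ appear. By the triangle inequalities, the circuit
$$v_0,o^{p_1},d^{p_1},\dots,o^{p_k},d^{p_k},v_0$$
costs no more than the tour. It repeats no arc and carries one demand at a time, so it is feasible. □

**Theorem 3** *On unitary metric instances, the integrality gap of $P_U^*$ is at most $1+\rho$. In particular, it is at most $5/2$ for symmetric costs. For every constant $M\ge0$, the gap of $P_U(M)$ on these instances is at least $1+M$, even for symmetric costs.*

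*Proof* The upper bound is Proposition 5 with $\kappa=1$.

For the lower bound, let $V=\{v_0,o,d\}\cup B$, where $n=|B|$ is even and $n-1\ge3(1+M)$. There is a demand $(o,d)$, and $n/2$ further demands pair the vertices of $B$. Arcs entering or leaving $B$ cost 1, and all others cost 0. Every feasible solution costs at least 2.

Set $y=3/(n-1)$ on $A[B]$. Spread each demand in $B$ uniformly over its $n-1$ paths in $B$ with at most two arcs. An arc $(u,v)$ is used only by a demand with origin $u$ or destination $v$. Hence $z\ge1/(n-1)$ on $A[B]$.

Let $\theta=1/(1+M)$ and fix $b\in B$. Route a fraction $\theta$ of the demand $(o,d)$ along $o,b,d$ and the rest directly, with $z=0$ on these three arcs. Set $y=1$ on $(v_0,o)$ and $(d,v_0)$, and set all remaining variables to 0. Then (2)–(6) hold and the cost is $2\theta$.

Let $v_0\in W\ne V$. If $W$ splits $B$, or if $o\notin W$, then $z(\delta^{\rm out}(W))\ge1$. If $o\in W$ and $d\notin W$, then $y(\delta^{\rm out}(W))\ge1$ and $W$ is not admissible. The only remaining set is $W=\{v_0,o,d\}$. There (1) reads $\theta\ge3/(n-1)$ and (8) reads $(1+M)\theta\ge1$, and both hold. □

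The upper bound uses (9) only through (10). It therefore also holds for $P_U(0)$, whose relaxation is NP-hard on general digraphs.

## 5 The SPPDP

For arbitrary volumes, Kerivin et al. (2012) introduce a binary variable $\eta_{aa'}$ indicating that $a$ precedes $a'$ in $C$. Their formulation $P_G$ consists of (2), (3), (5), (6) and the following constraints, in which $a,a',a''$ are distinct arcs:

$$y_a+y_{a'}-1\le\eta_{aa'}+\eta_{a'a}\le y_a,\tag{11}$$

$$\eta_{aa'}+\eta_{a'a''}-\eta_{aa''}\le y_{a'},\tag{12}$$

$$\sum_{a\in\delta^{\rm in}(v)}\eta_{aa'}-\sum_{a\in\delta^{\rm out}(v)\setminus\{a'\}}\eta_{aa'}=\begin{cases}y_{a'}&\text{if }v\ne v_0,\\0&\text{if }v=v_0\end{cases}\qquad(a'\in\delta^{\rm out}(v)),\tag{13}$$

$$x_a^p+x_{a'}^p-\eta_{aa'}\le1\qquad(v\notin\{o^p,d^p\},\ a\in\delta^{\rm in}(v),\ a'\in\delta^{\rm out}(v)).\tag{14}$$

Their Theorem 6 states that the binary solutions of this system describe the feasible solutions of the SPPDP. A fractional solution, however, need not visit the depot.

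**Proposition 6** *There is a metric instance with five vertices and symmetric costs on which, for any volumes, the relaxation of $P_G$ has value 0 and the optimum is 2.*

*Proof* Take the depot and the terminals of two demands. Arcs at the depot cost 1, and the set $F$ of the other twelve arcs has cost 0. The optimum is 2.

Set $y=1/2$ on $F$. Route half of each demand directly and half through the origin of the other demand. These four paths are arc-disjoint. Set $\eta_{aa'}=1/6$ if $a,a'\in F$ and the head of $a$ is the tail of $a'$. Set all other variables to 0.

Constraints (2), (3), (5) and (6) are immediate. The left inequality of (11) and constraints (14) hold because all entries of $x$ and $y$ are at most $1/2$. The right inequality of (11) and constraints (12) hold because $1/6+1/6\le1/2$ and $\eta$ vanishes on pairs containing an arc outside $F$. Finally, (13) reads $3/6=1/2$ for $a'\in F$, and $0=0$ otherwise. □

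Let $P_G^*$ be obtained from $P_G$ by adding the exit inequalities (9).

**Theorem 4** *$P_G^*$ is a formulation of the SPPDP whose relaxation can be solved in polynomial time. On metric instances, the optimum is at most $Q/\min_pq^p+\rho$ times the value of this relaxation.*

*Proof* The added inequalities are valid by Proposition 1. The system $P_G$ has polynomial size, and Proposition 3 replaces (9) by flow constraints of polynomial size. The bound is Proposition 5. □

## 6 Concluding remarks

The vulnerability inequalities are hard to separate, but they belong to a larger class that is separated by minimum cuts. In a branch-and-cut algorithm, Proposition 3 returns a violated inequality whenever some vulnerability inequality is violated. It needs neither new variables nor a large constant. We have not tested its practical effect.

Two questions remain open. We do not know the exact integrality gap of $P_U^*$ on metric instances. The rounding of Proposition 5 makes no reloads, so a better bound may be possible. We also do not know whether Theorem 1(ii) holds for metric instances.

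## References

Anily S, Hassin R (1992) The swapping problem. Networks 22:419–433

Atallah M, Kosaraju S (1988) Efficient solutions to some transportation problems with applications to minimizing robot arm travel. SIAM J Comput 17:849–869

Bordenave C, Gendreau M, Laporte G (2012) A branch-and-cut algorithm for the preemptive swapping problem. Networks 59:387–399

Frank A (1989) On connectivity properties of Eulerian digraphs. Ann Discrete Math 41:179–194

Frederickson G, Guan D (1992) Preemptive ensemble motion planning on a tree. SIAM J Comput 21:1130–1152

Frederickson G, Hecht M, Kim C (1978) Approximation algorithms for some routing problems. SIAM J Comput 7:178–193

Goemans M, Bertsimas D (1993) Survivable networks, linear programming relaxations and the parsimonious property. Math Program 60:145–166

Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer

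Hajiaghayi M, Yun C (2026) A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498

Jackson B (1988) Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. J Graph Theory 12:429–436

Kerivin HLM, Lacroix M, Mahjoub AR (2012) Models for the single-vehicle preemptive pickup and delivery problem. J Comb Optim 23:196–223

Kerivin HLM, Lacroix M, Quilliot A, Toussaint H (2011) Tree based models and algorithms for the preemptive asymmetric stacker crane problem. RAIRO Oper Res 45:179–207

Lacroix M (2009) Le problème de ramassage et livraison préemptif : complexité, modèles et polyèdres. PhD thesis, Université Blaise-Pascal

Martin RK (1991) Using separation algorithms to generate mixed integer model reformulations. Oper Res Lett 10:119–128

Svensson O, Tarnawski J, Végh L (2020) A constant-factor approximation algorithm for the asymmetric traveling salesman problem. J ACM 67, Article 37

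Tardos É (1986) A strongly polynomial algorithm to solve combinatorial linear programs. Oper Res 34:250–256

Traub V, Vygen J (2022) An improved approximation algorithm for the asymmetric traveling salesman problem. SIAM J Comput 51:139–173

Wolsey L (1980) Heuristic analysis, linear programming and branch and bound. Math Program Study 13:121–134

## Appendix

Both remaining proofs use unitary instances in which the only freedom is to divide certain demands between two paths.

**Construction.** Let $H$ be a set of at least two vertices, called *hubs*, with $v_0\in H$. A *switch* is a triple $s=(h;B,B')$. Here $h\in H$ is its *owner*, and $B$ and $B'$ are sequences of hubs, with $B$ non-empty. We omit $B'$ when it is empty. A set of switches is *spanning* if the steps of their closed sequences $(h,B,h)$ form a strongly connected digraph on $H$.

Given a spanning set $\Sigma$ of switches, we build an instance in two steps.

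1. For each $s=(h;B,B')\in\Sigma$, create vertices $o^s$ and $d^s$, a demand $s$ from $o^s$ to $d^s$, and a *return arc* $(d^s,o^s)$. Add two $o^sd^s$-paths, the *first* and *second branches*. Their inner vertices are new and correspond, in order, to the terms of $B$ and of $B'$. Each inner vertex is a *port* of the corresponding hub, and $o^s$ and $d^s$ are ports of $h$.
2. Join each port to its hub by one link in each direction. A *link* from $u$ to $v$ is a path $u,u',v',v$ with two new vertices, together with a demand from $u'$ to $v'$.

The *cluster* of a hub consists of the hub, its ports and the inner vertices of their links. The clusters partition $V$, and each is strongly connected through its links. Every demand has both ends in one cluster, and every cluster contains a demand. The digraph is simple and strongly connected, and the depot and terminals are pairwise distinct.

For $\lambda\in[0,1]^\Sigma$, define a point $\xi(\lambda)=(x,y)$ as follows. Each link demand uses the middle arc of its link. Demand $s$ sends $\lambda_s$ along its first branch and $1-\lambda_s$ along its second. We set $z=1$ on the return arcs and on the first and last arcs of the links, and $z=0$ elsewhere.

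Let $\emptyset\ne S\subseteq H\setminus\{v_0\}$. For $s=(h;B,B')$, let $k_s(S)$ and $k'_s(S)$ be the numbers of steps from $H\setminus S$ into $S$ in the sequences $(h,B,h)$ and $(h,B',h)$. Put
$$f_\lambda(S)=\sum_{s\text{ with owner outside }S}\bigl(\lambda_sk_s(S)+(1-\lambda_s)k'_s(S)\bigr).$$

**Claim** *(a) The vectors with entries in $[0,1]$ satisfying (2), (3) and (6) are exactly the points $\xi(\lambda)$. They all satisfy (4) and (5).*

*(b) If $\{s:\lambda_s=1\}$ is spanning, then $\xi(\lambda)$ satisfies (1).*

*(c) $\xi(\lambda)$ satisfies (8) if and only if $(1+M)f_\lambda(S)\ge1$ for all non-empty $S\subseteq H\setminus\{v_0\}$.*

*Proof* (a) Each $\xi(\lambda)$ satisfies (2), (3) and (6). It satisfies (4) and (5) because each $x^p$ is a convex combination of incidence vectors of $o^pd^p$-paths.

Conversely, let $(x,y)$ have entries in $[0,1]$ and satisfy (2), (3) and (6). For a link $u,u',v',v$ with demand $p$, (3) gives
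$$x^p_{(u',v')}=1+x^p_{(u,u')}=1+x^p_{(v',v)}.$$
So $p$ saturates the middle arc and vanishes on the other two. By (6) and (3), every other demand vanishes on the whole link. By (2), $y=1$ on the whole link.

Each port has one entering link and one leaving link, and no demand uses their arcs at the port. Hence (2) and (3) still hold at the ports when the links are deleted.

Consider a switch $s$. Both $y$ and $x^s$ are constant along each branch. The two branch values of $x^s$ add up to $1+x^s_{(d^s,o^s)}$, and those of $y$ add up to $y_{(d^s,o^s)}\le1$. By (6), it follows that $y=x^s$ on both branches, that the two values add up to 1, and that the return arc has $y=1$ and $x^s=0$. Every other demand vanishes on the branches by (6), and then on the return arc by (3). Thus $(x,y)=\xi(\lambda)$ for some $\lambda$.

(b) The arcs with $y=1$ form a strongly connected spanning subdigraph. So $y(\delta^{\rm out}(W))\ge1$ whenever $\emptyset\ne W\ne V$.

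(c) If an admissible set $W$ splits a cluster, then some link arc leaves $W$. By admissibility it is not a middle arc, so it has $z=1$ and (8) holds. The other admissible sets are exactly those for which $\overline W$ is the union of the clusters of a non-empty set $S\subseteq H\setminus\{v_0\}$. For these, the left-hand side of (8) is $(1+M)f_\lambda(S)$. □

**Proof of Theorem 1.** We reduce from the 3-colourability of a non-empty graph $G_0$, using the standard product with a triangle. Let $G$ have vertex set $V(G_0)\times\mathbb Z_3$. Join $(u,k)$ to $(u,k')$ when $k\ne k'$, and join $(u,k)$ to $(u',k)$ when $uu'$ is an edge of $G_0$. Let $n$, $m$ and $\alpha$ be the number of vertices, the number of edges and the stability number of $G$.

A stable set contains at most one vertex $(u,k)$ for each $u$. So $\alpha\le n/3$, with equality exactly when $G_0$ is 3-colourable. Moreover, a 3-colouring $\varphi$ of $G_0$ gives the 3-colouring $(u,k)\mapsto\varphi(u)+k$ of $G$.

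Number the vertices of $G$ from 1 to $n$, and write each edge as $ij$ with $i<j$. Let $m_i$ be the number of edges with smaller end $i$. Take the hubs $v_0,t,1,\dots,n$ and the switches
$$s_0=(t;(v_0,1,\dots,n)),\qquad s_i=(v_0;(i)),\qquad s_{ij}=(i;(t,j,t)),$$
for all vertices $i$ and edges $ij$. The switch $s_0$ alone is spanning.

Give cost 2 to the first arc of the first branch of each $s_i$, cost 1 to the corresponding arc of each $s_{ij}$, and cost 0 to all other arcs. The cost of $\xi(\lambda)$ is then $2\sum_{i=1}^n\lambda_i+\sum_{ij}\lambda_{ij}$. The instance has polynomial size and does not depend on $M$, which may now be computed from it.

If $t\notin S$, then $f_\lambda(S)\ge\lambda_0$. Every other set $S$ has the form $S_I=\{t\}\cup(\{1,\dots,n\}\setminus I)$ with $I\subseteq\{1,\dots,n\}$, and
$$f_\lambda(S_I)=\sum_{i\in\{1,\dots,n\}\setminus I}\lambda_i+\sum_{ij:\ i\in I}\lambda_{ij}+\sum_{ij:\ i,j\in I}\lambda_{ij}.\tag{15}$$

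Put
$$\theta=\frac1{(1+M)(m+2n/3+1)},$$
and define $\bar\lambda_0=1$, $\bar\lambda_i=(1+m_i)\theta$ and $\bar\lambda_{ij}=\theta$. These numbers lie in $[0,1]$. By the Claim, $\xi(\bar\lambda)$ satisfies (1)–(6).

Let $e(I)$ be the number of edges inside $I$. Since $\sum_im_i=m$, (15) gives
$$f_{\bar\lambda}(S_I)=\theta\,(n+m-|I|+e(I)).$$
The maximum of $|I|-e(I)$ is $\alpha$, because deleting one end of each edge inside $I$ leaves a stable set. Therefore $\xi(\bar\lambda)$ satisfies (8) if and only if $n+m-\alpha\ge m+2n/3+1$. This is equivalent to $\alpha<n/3$, that is, to $G_0$ not being 3-colourable.

This proves the hardness in (i). The problem is in NP, with $W$ as a certificate. Adding the missing arcs to $D$, with all their variables set to 0, does not affect the argument. So (i) also holds for complete digraphs.

For (ii), we keep the digraph as constructed. If $G_0$ is not 3-colourable, then $\xi(\bar\lambda)$ belongs to the relaxation of $P_U(M)$, and its cost is
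$$\theta\,(2n+3m)<\frac3{1+M}.$$

If $G_0$ is 3-colourable, let $I_1,I_2,I_3$ be the classes of a 3-colouring of $G$. By the Claim, every point of the relaxation is some $\xi(\lambda)$ with $f_\lambda(S_{I_k})\ge1/(1+M)$ for $k=1,2,3$. Each vertex lies in exactly one class, and no edge lies inside a class. Adding the three inequalities and using (15) gives
$$2\sum_{i=1}^n\lambda_i+\sum_{ij}\lambda_{ij}\ge\frac3{1+M}.$$

The value of the relaxation is thus at least $3/(1+M)$ exactly when $G_0$ is 3-colourable. □

**Proof of Proposition 4(i).** Take the hubs $v_0,1,2$ and the five switches
$$s=(v_0;(1,v_0,1),(2,v_0,2)),\qquad r_i=(i;(v_0)),\qquad s_i=(v_0;(i))\qquad(i=1,2).$$
The set $\{r_1,r_2\}$ is spanning. Give cost 1 to the first arc of the first branch of $s_1$ and of $s_2$, and cost 0 to all other arcs.

Set $\lambda_s=1/2$, $\lambda_{r_i}=1$ and $\lambda_{s_i}=0$. Then $f_\lambda(\{1\})=f_\lambda(\{2\})=1$ and $f_\lambda(\{1,2\})=2$. By the Claim, the relaxation of $P_U(0)$ has value 0.

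Every point of the relaxation of $P_U^*$ is some $\xi(\lambda)$. Apply (9) with $\overline W$ the cluster of hub 1, with $W_s$ the vertex set of the second branch of $s$, and with $W_p=W$ for the other demands of $P(W)$. This gives $\lambda_s+\lambda_{s_1}\ge1$. Symmetrically, $(1-\lambda_s)+\lambda_{s_2}\ge1$. Hence the cost $\lambda_{s_1}+\lambda_{s_2}$ is at least 1.

Finally, set $\lambda_{s_1}=0$ and all other coordinates of $\lambda$ to 1. By the Claim, the binary vector $\xi(\lambda)$ satisfies (1)–(7). By Proposition 2, it comes from a feasible solution, and its cost is 1. □
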